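# Random Walks Determine the Maximal-Update Learning Rate on Every Acyclic Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning rate that suits a deep network depends on how its layers are wired. Existing rules for networks on a directed acyclic graph (DAG) add up cubed path depths, and they rest on an unproved reduction to single paths. In this work we determine the maximal-update learning rate of ReLU networks on every DAG, without such an assumption. It is an explicit function of the places where two independent backward random walks meet. The formula has the exact leading constant and relative error $O(\text{depth}/\text{width})$, uniformly over all graphs, merge weights and per-edge learning rates. For the label-driven part of the update we also obtain an identity valid at every width. We extend the law to convolutions with mixed kernel sizes and, at infinite width, to identity skip connections and general activations. As a consequence, the path-sum rule can be exponentially too small or polynomially too large, and no function of path depths can replace it.

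## 1 Introduction

A new architecture is useful only once it has a suitable **initialization** and **learning rate**. Searching for these separately for each candidate network is expensive, so one would like to read them off the computational graph.

**Principles** for doing so come from the maximal update ($\mu$P) criterion of Yang et al. (2022). It selects the largest learning rate $\eta^*$ at which one gradient step changes the pre-activations by $O(1)$. For a ReLU chain of depth $L$, Jelassi et al. (2023) found $\eta^*\asymp L^{-3/2}$.

**Architectures** with arbitrary wiring were treated by Chen et al. (2024). Their main result is the rule

$$
\eta^*\simeq c\,\Big(\sum_{p=1}^P L_p^3\Big)^{-1/2}, \tag{1}
$$

where $L_1,\dots,L_P$ are the depths of the input–output paths. Its derivation applies the chain estimate to each path and adds the results. Zhang et al. (2026) refined the rule by weighting the paths, and they take the reduction to single paths as a hypothesis.

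This article removes that hypothesis, and the answer changes. A squared update involves pairs of paths, and a pair contributes to a hidden update where its two paths meet. We keep the network model and the first-order update of Chen et al. Our contributions are:

- **A sharp law for all DAGs** (§3.3). We prove $\eta^*=2\Phi^{-1/2}(1+O(H/n))$, where $\Phi$ is an explicit graph functional, $H$ is the depth and $n$ is the width. The error does not depend on the number of vertices or paths. We also prove concentration, and an exact formula for the label-driven term at every width.
- **Other layer types** (§3.4, §3.5). We treat convolutions with worst-case mini-batches at finite width. We treat identity skips and general activations in the wide limit.
- **Consequences for design** (§4). At large width, no DAG needs less than half the learning rate of the chain with as many vertices. Two DAGs with identical path statistics can need rates whose ratio is unbounded.

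## 2 Related Works

### 2.1 Hyperparameter Transfer

Yang and Hu (2021) and Yang et al. (2022) developed transfer across width. Bordelon et al. (2024) and Yang et al. (2023) extended it to the depth of residual networks. Chizat and Netrapalli (2024) related the speed of features to spectral moments of a hidden-layer tangent kernel, with applications to ReLU chains and linear ResNets. Zhang et al. (2025) and Wu et al. (2026) give $-3/2$ depth laws for several architecture families under a layer-averaged criterion.

The closest works are Chen et al. (2024) and Zhang et al. (2026). Our results differ in two ways: 1) they need no closure or pathwise reduction assumption; 2) they identify the constant and bound the finite-width error uniformly over graphs.

### 2.2 Random Networks at Finite Width

Several of our tools come from the study of chains. Hanin and Nica (2020) analyzed the second moment of the tangent kernel through pairs of paths of neurons, and found the growth rate $e^{5L/n}$. Littwin et al. (2021) studied kernel fluctuations in residual and dense variants. Forward recursions for kernel fluctuations appear in Roberts et al. (2022), and joint recursions for pre-activations and directional derivatives appear in Hanin (2022). We take the sign symmetrization of gates, and the split of the update into terms $A$ and $B$, from Jelassi et al. (2023). Our contribution is to solve the resulting recursions on an arbitrary graph.

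## 3 Methods

We proceed in three steps.

1. A variance-preserving initialization defines a random walk on the graph (§3.1, §3.2).
2. Two copies of this walk determine the size of the first update (§3.3).
3. Convolutions change the costs of the edges (§3.4), while identity skips couple distinct vertices (§3.5).

### 3.1 Definition of DAG Networks

Let $\mathcal G$ have input vertex $0$, hidden vertices $1,\dots,L$ with $L\ge1$, and output vertex $o=L+1$. Edges $u\to v$ satisfy $u<v$ and are not repeated. Every vertex lies on a path from $0$ to $o$. Write $d_v$ for the in-degree of $v$, and $H_v$ for the largest number of edges on a path from $0$ to $v$. The depth is $H=H_o$.

With $\sigma(t)=\max(t,0)$ and $\sigma'(0)=0$, the network is

$$
z^{(0)}=x,\qquad z^{(v)}=\sum_{u\to v}W^{(u,v)}\sigma(z^{(u)}). \tag{2}
$$

Here $z^{(v)}\in\mathbb R^n$ for $v\le L$, and $f=z^{(o)}\in\mathbb R$. Each edge has a merge weight $p_{uv}>0$, with $\sum_{u\to v}p_{uv}=1$, and a learning-rate multiplier $\lambda_{uv}$. The weights are independent centered Gaussians:

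| Edge | Variance | Learning rate |
|---|---|---|
| into a hidden vertex | $2p_{uv}/n$ | $\eta\lambda_{uv}$, with $\lambda_{uv}>0$ |
| into the output | $2p_{uo}/n^2$ | $\eta\lambda_{uo}/n$, with $\lambda_{uo}\ge0$ |

The **standard case** has $p_{uv}=1/d_v$, $\lambda=1$ on hidden edges and $\lambda=0$ on output edges. This is the in-degree initialization of Chen et al. (2024, Appendix A), with a single rate for the hidden weights.

The loss is $\mathcal L=\frac12(f-y)^2$. The label is independent of the weights, with $\mathbb Ey=0$ and $\mathbb Ey^2=1$. The input satisfies $Q_0:=\frac2n\|\sigma(x)\|^2=1$. As in Chen et al., the update is

$$
\Delta z_i^{(\ell)}=-\sum_\mu\eta_\mu\,\partial_\mu z_i^{(\ell)}\,\partial_\mu\mathcal L, \tag{3}
$$

where $\mu$ runs over the weights and $\eta_\mu$ is the learning rate of $\mu$.

Let $\mathsf S_\ell$ be the mean of $(\Delta z_i^{(\ell)})^2$ over the coordinate $i$, the label and the output weights. It is a function of the hidden weights. Put

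$$
S_\ell=\mathbb E\,\mathsf S_\ell=\mathbb E\big[(\Delta z_i^{(\ell)})^2\big].
$$

The $\mu$P learning rate $\eta^*$ is defined by $\max_{1\le\ell\le o}S_\ell=1$. We estimate each $S_\ell$ separately, so layer-averaged criteria are covered too.

Since $\mathbb E_y(f-y)^2=f^2+1$, we can write $S_\ell=A_\ell+B_\ell$, where $A_\ell$ carries the factor $f^2$. We call $B_\ell$ the *label-driven* term. For a random input, homogeneity multiplies $A_\ell$ by $\mathbb EQ_0^3$ and $B_\ell$ by $\mathbb EQ_0^2$.

### 3.2 Topology-aware Initialization as a Random Walk

The *backward walk* moves from $v$ to a parent $u$ with probability $p_{uv}$, and pays the cost $\lambda_{uv}/p_{uv}$. It stops at $0$. We need two quantities.

- **Visit probability.** Let $h_w(v)$ be the probability that the walk started at $w$ visits $v$. In particular $h_w(w)=1$.
- **Load.** Let $k_v$ be the expected total cost of the walk started at $v$. Thus

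$$
k_0=0,\qquad k_v=\sum_{u\to v}(\lambda_{uv}+p_{uv}k_u). \tag{4}
$$

In the standard case, $k_v$ is the expected sum of the in-degrees of the hidden vertices visited. Define

$$
\Phi_\ell=h_o(\ell)\,k_\ell^2+2\sum_{v<\ell}h_\ell(v)\,h_o(v)\,k_v^2\quad(1\le \ell\le L),\qquad \Phi_o=k_o^2, \tag{5}
$$

and let $\Phi=\max_{1\le\ell\le o}\Phi_\ell$. The product $h_\ell(v)h_o(v)$ is the probability that independent walks from $\ell$ and $o$ both visit $v$. All these numbers can be computed with $O(L\cdot\#\text{edges})$ arithmetic operations.

### 3.3 Topology-aware Learning Rates

Write $\|X\|_s=(\mathbb E|X|^s)^{1/s}$ for a random variable $X$. Our main result is the following.

**Theorem 1 (Learning rate on any DAG).** *There is a universal constant $C$ such that, for every $\mathcal G$, $p$, $\lambda$, every width $n\ge1$ and every $1\le\ell\le o$,*

$$
\frac{\eta^2}{4}\Phi_\ell\ \le\ B_\ell\ \le\ S_\ell\ \le\ \|\mathsf S_\ell\|_2\ \le\ e^{CH/n}\,\frac{\eta^2}{4}\Phi_\ell .
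$$

*In particular,*

$$
e^{-CH/n}\,\frac{2}{\sqrt\Phi}\ \le\ \eta^*\ \le\ \frac{2}{\sqrt\Phi},
\qquad
\operatorname{Var}(\mathsf S_\ell)\le(e^{2CH/n}-1)\,S_\ell^2 .
$$

When $H\ll n$, the formula therefore describes a typical draw of the hidden weights as well as the mean. The proof is in Appendix A.

We next describe arbitrary ratios of depth to width. Run independent backward walks from $\ell$ and from $o$. Let $c_1>\dots>c_N$ be the hidden vertices that both visit. These vertices cut each walk into $N+1$ segments, numbered $0,\dots,N$ from its start. Segment $0$ may be empty.

Let $\Lambda_j$ and $\Lambda'_j$ be the costs of the two $j$-th segments. Put $\Gamma_j=\sum_{i\ge j}\Lambda_i$ and $\Gamma'_j=\sum_{i\ge j}\Lambda'_i$, and set

$$
r_j=\begin{cases}1+2/n,&c_j=\ell,\\ 1+5/n,&c_j\ne\ell,\end{cases}
\qquad
\pi_j=\prod_{i=1}^j\frac{1-1/n}{r_i},
\qquad
\gamma=\frac{n-1}{n+5},
$$

with the convention $0^0=1$.

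**Theorem 2 (Exact formula at every width).** *For every $\mathcal G,p,\lambda,n$ and every hidden vertex $\ell$,*

$$
B_\ell=\frac{\eta^2}{4}\,\mathbb E\Big[r_1\cdots r_N\sum_{i,j=1}^N\Lambda_i\Lambda_j'\;\frac{1+2\gamma^{|i-j|}}{3}\;\frac{n(1-\pi_{\min(i,j)})}{3}\Big].
$$

*At the output,*

$$
B_o=\frac{\eta^2}{4}\,\mathbb E\Big[\Big(1+\frac5n\Big)^N\sum_{i,j=0}^N\Lambda_i\Lambda_j'\;\frac{1+2\gamma^{|i-j|}}{3}\Big].
$$

*Hence, up to universal constant factors,*

$$
B_\ell\asymp\eta^2\,\mathbb E\Big[\Big(1+\frac5n\Big)^N\sum_{j=1}^{\min(N,n)}\Gamma_j\Gamma'_j\Big],
\qquad
B_o\asymp\eta^2\,\mathbb E\Big[\Big(1+\frac5n\Big)^N\Gamma_0\Gamma_0'\Big].
$$

Finite-width effects on $B_\ell$ are thus governed by the number of meetings. On a standard chain we get $B_L\asymp\eta^2(1+5/n)^LL^2\min(L,n)$, while $\Phi_L\asymp L^3$. The exponential dependence on $H/n$ in Theorem 1 is therefore necessary. The proof is in Appendix B.

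### 3.4 Learning Rates with Convolutional Layers

Let the pixels $a$ range over a finite box in $\mathbb Z^d$. Give each hidden edge its own set $\mathcal K_{uv}$ of $q_{uv}$ offsets, and let $\mathcal K_{uo}=\{0\}$ and $q_{uo}=1$. With circular or zero padding, set

$$
z_a^{(v)}=\sum_{u\to v}\sum_{j\in\mathcal K_{uv}}W_j^{(u,v)}\sigma\big(z^{(u)}_{a+j}\big).
$$

The variances of §3.1 are divided by $q_{uv}$, and the learning rates are unchanged. The output $f$ is the average of $z_a^{(o)}$ over pixels.

The loss is now averaged over a mini-batch of any size. The update is measured on a probe image, which need not be in the batch. Call the data *admissible* if:

- all images are fixed and satisfy $\frac2n\|\sigma(x_a)\|^2\le1$ at every pixel;
- all labels are independent of the weights and satisfy $\mathbb Ey^2\le1$.

Let $S_\ell^{\sup}$ be the supremum of $\mathbb E(\Delta z_{a,i}^{(\ell)})^2$ over admissible data and pixels. Call $a$ a *boundary pixel* if computing some $z_a^{(v)}$ from the input reads a padded zero. Let $\epsilon$ be the fraction of boundary pixels, so $\epsilon=0$ for circular padding.

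**Theorem 3 (Learning rate in CNNs).** *Let $\Phi_\ell^{q}$ be (5) with each $\lambda_{uv}$ replaced by $q_{uv}\lambda_{uv}$. For a universal constant $C$,*

$$
\big(1-\epsilon-\epsilon e^{CH/n}\big)_+^2\,\frac{\eta^2}{4}\Phi^q_\ell\ \le\ S_\ell^{\sup}\ \le\ e^{CH/n}\,\frac{\eta^2}{4}\Phi_\ell^q .
$$

In the standard case with a common kernel size $q$, we have $\Phi^q_\ell=q^2\Phi_\ell$. This proves the factor $q^{-1}$ of Chen et al. (2024) for worst-case data, up to the stated boundary and width errors. For mixed kernels, each in-degree is replaced in the load by the total size of the incoming kernels. The proof is in Appendix A.

### 3.5 Learning Rates with Identity Skips and Other Activations

Return to the fully connected model and replace (2), at hidden vertices, by

$$
z^{(v)}=\sum_{1\le u<v}\theta_{uv}z^{(u)}+\sum_{u\to v}W^{(u,v)}\sigma(z^{(u)}),
$$

with fixed skip coefficients $\theta_{uv}\ge0$. Each hidden vertex must receive a weighted edge or a nonzero skip. The $p_{uv}$ no longer need to sum to one, and we set $p_{uv}=0$ on non-edges. The activation may be any nonzero Lipschitz function that is $C^1$ outside a finite set, such as ReLU or GELU. We keep $Q_0=1$.

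Let $J_{vw}$ be the sum, over paths of skips from $w$ to $v$, of the product of their coefficients, with $J_{vv}=1$. Starting from $m_0=1$ and $\chi_0=K_{00}=0$, define in topological order

$$
\bar m_w=\sum_{u\to w}p_{uw}m_u,\qquad
\bar k_w=\sum_{u\to w}(\lambda_{uw}m_u+p_{uw}\chi_uK_{uu}),\qquad
K_{uv}=\sum_{w\ge1}J_{uw}J_{vw}\bar k_w,
$$

$$
m_v=2\,\mathbb E\,\sigma(\zeta_v)^2,\qquad
\chi_v=2\,\mathbb E\,\sigma'(\zeta_v)^2,\qquad
\chi_{uv}=4\,\mathbb E\big[\sigma'(\zeta_u)^2\sigma'(\zeta_v)^2\big].
$$

Here $(\zeta_v)$ is centered Gaussian with $\mathbb E\zeta_u\zeta_v=\sum_{w\ge1}J_{uw}J_{vw}\bar m_w$. Finally, for $1\le u<v\le o$, let

$$
\tilde p_{uv}=\sum_wJ_{vw}^2\,p_{uw},\qquad
\tilde h_v(u)=\tilde p_{uv}+\sum_{u<w<v}\tilde p_{wv}\,\chi_w\,\tilde h_w(u).
$$

**Theorem 4 (Learning rate with identity skips).** *Fix the architecture and let $n\to\infty$. Then $S_o\to\eta^2\bar k_o^2/4$, and for every hidden vertex $\ell$,*

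$$
S_\ell\ \longrightarrow\ \frac{\eta^2}{4}\sum_{v=1}^L\tilde h_o(v)\Big[\chi_vK_{\ell v}^2+\sum_{u=1}^{\ell-1}\tilde h_\ell(u)\,\chi_{uv}K_{uv}^2\Big].
$$

In the setting of §3.1 we have $K_{uv}=k_v\mathbf 1_{u=v}$, $\chi_v=1$ and $\chi_{vv}=2$, which recovers (5). Tensor programs already provide wide limits for fixed architectures (Yang and Hu, 2021), so the content of Theorem 4 is the closed form. The proof is in Appendix C.

## 4 Implications on Architecture Design

This section concerns the standard case. By Theorem 1, $\eta^*\asymp\Phi^{-1/2}$ whenever $n\ge H$, and $\eta^*\to2\Phi^{-1/2}$ as $n\to\infty$.

### 4.1 Many Paths Do Not Force a Small Rate

**Corollary 5.** *The chain has $\Phi=(2L^3+L)/3$. Every DAG with $L$ hidden vertices has $\Phi\le4(2L^3+L)/3$. The complete DAG has $\Phi\sim L^2$.*

*Proof.* On the chain, $k_v=v$ and $k_o=L$. Hence $\Phi_\ell=\ell^2+2\sum_{v<\ell}v^2=(2\ell^3+\ell)/3$, and $\Phi_o=L^2\le\Phi_L$.

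On any DAG, the parents of $v$ are distinct, so their mean index is at most $v-(d_v+1)/2$. Induction in (4) gives

$$
k_v\le d_v+2v-(d_v+1)<2v\quad(1\le v\le L),\qquad k_o\le2L.
$$

Since $h\le1$, each $\Phi_\ell$ is at most four times its value on the chain.

On the complete DAG, a walk from $w>v$ first enters $\{0,\dots,v\}$ at a uniform point. Thus $h_w(v)=1/(v+1)$. This gives $k_o=\sum_{v=1}^Lv/(v+1)\sim L$, and $\Phi_\ell\le12\ell$ for hidden $\ell$. ∎

The complete DAG has $2^L$ paths. Rule (1) therefore prescribes $O(2^{-L/2})$, whereas the $\mu$P rate is of order $1/L$.

### 4.2 Path Statistics Do Not Determine the Rate

Let $P=t^4$. A *fan* consists of $P$ vertices with one common parent, followed by a vertex that merges them. Let $\mathcal G_1$ be a fan followed by a chain of $t$ hidden vertices. Let $\mathcal G_2$ be the same chain followed by the fan. In both, only the last hidden vertex feeds the output.

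The two graphs have the same numbers of vertices and edges. Each has $P$ input–output paths. All these paths have $t+3$ edges, walk probability $1/P$, and the same multiset of in-degrees.

**Corollary 6.** *As $t\to\infty$,*

$$
\Phi(\mathcal G_1)\sim2t^9,\qquad\Phi(\mathcal G_2)\sim t^8,\qquad
\sum_{\ell=1}^L\Phi_\ell(\mathcal G_1)\sim t^{10},\qquad\sum_{\ell=1}^L\Phi_\ell(\mathcal G_2)\sim t^8 .
$$

*Proof.* Both graphs have $k_o=P+t+1$.

In $\mathcal G_1$, each parallel vertex has $\Phi_\ell=1/P$. For $0\le j\le t$, the vertex $j$ steps after the merge has

$$
\Phi_\ell=(P+1+j)^2+2\sum_{i=0}^{j-1}(P+1+i)^2+\frac2P=(1+o(1))(2j+1)P^2,
$$

uniformly in $j$.

In $\mathcal G_2$, the merge vertex has $\Phi_\ell=(P+t+1)^2+O(t^3)$. Each of the other $P+t$ hidden vertices has $\Phi_\ell=O(t^3)$. Taking maxima and sums proves the claim. ∎

Here $\sum_pL_p^3\sim t^7$, so rule (1) is too large by an unbounded factor on both graphs. Moreover, no function of the statistics listed above can give $\eta^*$ within a constant factor.

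The uniform-sum coefficient of Zhang et al. (2026) equals $L^{-1}\sum_{j=1}^{t+2}j^3$ on both graphs, while their layer-averaged updates differ by a factor $\sim t^2$. For the update (3), that conditional law therefore cannot extend to all DAGs.

## 5 Conclusion

The maximal-update learning rate of a DAG network is determined by the meetings of two backward walks, weighted by squared loads. This law holds uniformly over graphs, has an exact constant, and is computable in polynomial time.

Its limitations are: 1) like (1), it concerns the first-order effect of the first step, and we make no empirical claim about the loss-minimizing rate; 2) Theorem 3 is sharp for worst-case data, and a particular data set may allow a larger rate; 3) Theorem 4 is a limit for a fixed graph; 4) normalization layers are not covered.

## Appendix A. Architecture-dependent Learning Rates (Theorems 1 and 3)

We work in the convolutional setting with admissible data. Throughout, $k_v$ and $\Phi_\ell$ are computed with $q_{uv}\lambda_{uv}$. The *fully connected case* of §3.1 has one pixel, one input with $Q_0=1$, and $q\equiv1$.

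We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $F$ of degree at most four in jointly Gaussian variables satisfies $\|F\|_8\le49\|F\|_2$. With Hölder's inequality this gives, for a universal $C_0$,

$$
\|F\|_8\le C_0\|F\|_1. \tag{6}
$$

### A.1 One Vertex

A *site* $\alpha=(v,x,a)$ consists of a vertex, a batch or probe image, and a pixel. Its parents are the sites $\alpha'=(u,x,a+j)$ with $u\to v$ and $j\in\mathcal K_{uv}$, counted with multiplicity. Zero-padded parents contribute zero to all sums.

Let $z_{\alpha,i}$ be the pre-activation in channel $i$, and let $D_{\alpha,i}=\mathbf 1\{z_{\alpha,i}>0\}$. Let $\tau_{\alpha,i}$ be the vector in parameter space with coordinates $(2\eta_\mu/(n\eta))^{1/2}\,\partial_\mu z_{\alpha,i}$. For $v\le L$, put

$$
Q_\alpha=\frac2n\sum_iD_{\alpha,i}z_{\alpha,i}^2,\qquad
M_\alpha=\frac2n\sum_iD_{\alpha,i}\tau_{\alpha,i}\tau_{\alpha,i}^\top,\qquad
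\hat M_\alpha=\frac1n\sum_i\tau_{\alpha,i}\tau_{\alpha,i}^\top.
$$

At the input, $Q_\alpha\le1$ and $M_\alpha=0$. For $v\ge1$, put

$$
\bar Q_\alpha=\sum_{\alpha'}\frac{p_{uv}}{q_{uv}}Q_{\alpha'},\qquad
\bar M_\alpha=\sum_{\alpha'}\frac{p_{uv}}{q_{uv}}M_{\alpha'},\qquad
\kappa_\alpha=\operatorname{tr}\bar M_\alpha+\sum_{\alpha'}\lambda_{uv}Q_{\alpha'}.
$$

Let $\mathbb E_v$ denote expectation conditional on the weights entering vertices before $v$. Let $\mathbf w_i$ collect the $i$-th rows of the matrices entering $v$. Split

$$
\tau_{\alpha,i}=g_{\alpha,i}+b_{\alpha,i},
$$

where $g_{\alpha,i}$ holds the derivatives in the earlier weights and $b_{\alpha,i}$ holds those in $\mathbf w_i$.

By the chain rule, $z_{\alpha,i}$ and $g_{\alpha,i}$ are conditionally linear in $\mathbf w_i$. The vector $b_{\alpha,i}$ is conditionally constant, with squared norm $\sum_{\alpha'}\lambda_{uv}Q_{\alpha'}$. Writing $\langle\cdot,\cdot\rangle$ also for the Frobenius product, at a hidden site we get

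$$
\mathbb E_vz_{\alpha,i}^2=\bar Q_\alpha,\quad
\mathbb E_v\,g_{\alpha,i}g_{\alpha,i}^\top=\bar M_\alpha,\quad
\mathbb E_v|\tau_{\alpha,i}|^2=\kappa_\alpha,\quad
\mathbb E_v|\tau_{\alpha,i}|^4=\kappa_\alpha^2+2\langle\bar M_\alpha,\bar M_\alpha\rangle. \tag{7}
$$

At an output site, (7) holds for $\sqrt n\,z_\alpha$, $\sqrt n\,g_\alpha$ and $\sqrt n\,\tau_\alpha$.

**Lemma A.1.** *There is a universal $C_1\ge3$ with the following property, where $\rho=1+C_1/n$. Fix a hidden vertex $v$ and condition on the earlier weights. Let $F\ge0$ be a polynomial of degree at most four in one or two rows, even in each row. Let $U$ be the average of $F(\mathbf w_i)$ over $i$, or of $F(\mathbf w_i,\mathbf w_j)$ over $i\ne j$. The summands may also carry one gate factor per row, $2D_{\alpha,i}$ or $2D_{\beta,j}$, for fixed sites $\alpha,\beta$ at $v$. Then*

$$
(\mathbb E_vU^8)^{1/8}\le\rho\,\mathbb E_vF .
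$$

*If each gate comes from a site with $\bar Q>0$, then also $\mathbb E_vU=\mathbb E_vF$.*

*Proof.* If some gate has $\bar Q=0$, then $U=0$. Otherwise, negating a row preserves $F$ and almost surely changes that row's gate from $D$ to $1-D$. Each summand therefore has mean $\mathbb E_vF$.

Expand $U^8$ as an average over eight index tuples. Terms with pairwise disjoint tuples have mean $(\mathbb E_vF)^8$. The other terms form a fraction at most $\binom82\cdot4/n$. By Hölder's inequality and (6), each of them has mean at most $(4C_0\mathbb E_vF)^8$. ∎

In the fully connected case, $\bar Q_v=0$ forces all gates of all parents to vanish. Then $z^{(v)}$ and all $\tau_{v,i}$ vanish. So in that case $\mathbb E_vU=\mathbb E_vF$ holds without exception for every $F$ used below.

**Lemma A.2.** *For every site $\alpha$ at $v\ge1$, we have $\|\bar Q_\alpha\|_8\le\rho^{H_v-1}$ and $\|\kappa_\alpha\|_8\le\rho^{H_v-1}k_v$. In the fully connected case, $\mathbb E\kappa_v=k_v$.*

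*Proof.* At hidden sites, Lemma A.1 and (7) give $\|Q_\alpha\|_8\le\rho\|\bar Q_\alpha\|_8$ and $\|\operatorname{tr}M_\alpha\|_8\le\rho\|\kappa_\alpha\|_8$. Both bounds follow by induction, using Minkowski's inequality, (4), and $H_u\le H_v-1$ for $u\to v$.

In the fully connected case, $\mathbb EQ_v=\mathbb E\bar Q_v=1$ and $\mathbb E\operatorname{tr}M_v=\mathbb E\kappa_v$. Hence $\mathbb E\kappa_v$ satisfies (4). ∎

### A.2 Pairs of Vertices

For $0\le u,w\le L$ and a fixed hidden vertex $\ell$, define

$$
\Psi(u,w)=2\sum_vh_u(v)h_w(v)k_v^2,\qquad\hat\Psi(w)=\Psi(\ell,w)-h_w(\ell)k_\ell^2 .
$$

Then $\Psi$ is symmetric and $\Psi(0,\cdot)=0$. Conditioning on the first step of a walk gives

$$
\Psi(u,w)=\sum_{w'\to w}p_{w'w}\Psi(u,w')\quad(u<w),\qquad
\Psi(v,v)=2k_v^2+\sum_{u,u'\to v}p_{uv}p_{u'v}\Psi(u,u'). \tag{8}
$$

In the same way,

$$
\hat\Psi(w)=
\begin{cases}
\sum_{u\to\ell}p_{u\ell}\Psi(u,w),&w<\ell,\\
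k_\ell^2+\sum_{u,u'\to\ell}p_{u\ell}p_{u'\ell}\Psi(u,u'),&w=\ell,\\
\sum_{w'\to w}p_{w'w}\hat\Psi(w'),&w>\ell,
\end{cases}
\qquad\quad
\Phi_\ell=\sum_{w\to o}p_{wo}\hat\Psi(w). \tag{9}
$$

Let $Y(u,w)$ be the maximum of $\|n\langle M_\alpha,M_\beta\rangle\|_4$ over sites $\alpha$ at $u$ and $\beta$ at $w$. Let $\hat Y(w)$ be the maximum of $\|n\langle\hat M_\alpha,M_\beta\rangle\|_4$ over sites $\alpha$ at $\ell$ and $\beta$ at $w$.

**Lemma A.3.** *We have*

$$
Y(u,w)\le\rho^{2H+H_u+H_w}\,\Psi(u,w),\qquad\hat Y(w)\le\rho^{2H+H_\ell+H_w}\,\hat\Psi(w).
$$

*In the fully connected case, $n\mathbb E\langle M_u,M_w\rangle\ge\Psi(u,w)$ and $n\mathbb E\langle\hat M_\ell,M_w\rangle\ge\hat\Psi(w)$.*

*Proof.* All quantities vanish if one vertex is $0$.

*Distinct vertices.* Let $u<w$. The matrix $M_\alpha$ is fixed under $\mathbb E_w$ and annihilates every $b_{\beta,j}$. Therefore

$$
\langle M_\alpha,M_\beta\rangle=\frac1n\sum_j2D_{\beta,j}\;g_{\beta,j}^\top M_\alpha g_{\beta,j}.
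$$

Lemma A.1 applies with $\mathbb E_wF=\langle M_\alpha,\bar M_\beta\rangle$. With Minkowski's inequality, it yields

$$
Y(u,w)\le\rho\sum_{w'\to w}p_{w'w}Y(u,w'). \tag{10}
$$

*Equal vertices.* Let $\alpha$ and $\beta$ be at $v$. For $i\ne j$, the vectors $b_{\alpha,i}$ and $b_{\beta,j}$ have disjoint supports. Separate the terms $i=j$ and apply the Cauchy–Schwarz inequality to them. This gives

$$
n\langle M_\alpha,M_\beta\rangle\le(n-1)U+2V, \tag{11}
$$

with equality if $\alpha=\beta$. Here

$$
U=\frac1{n(n-1)}\sum_{i\ne j}4D_{\alpha,i}D_{\beta,j}\langle g_{\alpha,i},g_{\beta,j}\rangle^2,\qquad
V=\frac1n\sum_i2D_{\beta,i}\,\frac{|\tau_{\alpha,i}|^4+|\tau_{\beta,i}|^4}{2},
$$

and $U$ is omitted when $n=1$. The polynomial in $U$ has conditional mean $\langle\bar M_\alpha,\bar M_\beta\rangle$. The mean of the polynomial in $V$ is given by (7). Lemmas A.1 and A.2 now yield

$$
Y(v,v)\le\rho\Big[2\rho^{2H}k_v^2+\Big(1+\frac3n\Big)\sum_{u,u'\to v}p_{uv}p_{u'v}Y(u,u')\Big]. \tag{12}
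$$

Since $1+3/n\le\rho$, comparing (10) and (12) with (8) proves the bound on $Y$ by induction on $u+w$.

*The ungated matrix.* For $\hat Y(w)$ with $w\ne\ell$, apply the argument for (10) at the larger of $w$ and $\ell$. For $w=\ell$, inequality (11) holds with the factor $2D_{\alpha,i}$ removed from $U$, and with $V$ in place of $2V$. So (12) holds for $\hat Y(\ell)$, with $2$ replaced by $1$ and $1+3/n$ replaced by $1+1/n$. Comparison with (9) proves the bound on $\hat Y$.

*Lower bounds.* In the fully connected case, put $e(u,w)=n\mathbb E\langle M_u,M_w\rangle$. Taking expectations in the same decompositions gives the identities

$$
e(u,w)=\sum_{w'\to w}p_{w'w}e(u,w')\quad(u<w),\qquad
e(v,v)=2\,\mathbb E\kappa_v^2+\Big(1+\frac3n\Big)\sum_{u,u'\to v}p_{uv}p_{u'v}e(u,u').
$$

By Jensen's inequality, $\mathbb E\kappa_v^2\ge k_v^2$. Induction with (8) gives $e\ge\Psi$. The identities for $\hat M_\ell$ have the coefficients $1$ and $1+1/n$ instead, and (9) gives the last claim. ∎

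### A.3 The Upper Bounds

Let $\alpha$ be a probe site at $\ell$, and let $\beta=(o,x,a')$ be an output site of a training image. By (3),

$$
\Delta z_{\alpha,i}=\frac{\eta n}{2}\operatorname*{avg}_{(x,y),\,a'}\ (y-f(x))\,\langle\tau_{\alpha,i},\tau_\beta\rangle. \tag{13}
$$

Put $Z_{\alpha\beta}=n^2\operatorname{avg}_i\langle\tau_{\alpha,i},\tau_\beta\rangle^2$, where $i$ takes a single value if $\ell=o$. We claim that

$$
\|\mathbb E_oZ_{\alpha\beta}\|_4\le\rho^{4H}\Big(1+\frac{4H}{n}\Big)\Phi_\ell. \tag{14}
$$

For hidden $\ell$, we have $\mathbb E_oZ_{\alpha\beta}=n\langle\hat M_\alpha,\bar M_\beta\rangle$. So (14) follows from Lemma A.3 and (9).

For $\ell=o$, use $Z_{\alpha\beta}\le\frac{n^2}2(|\tau_\alpha|^4+|\tau_\beta|^4)$. Then (7) and Lemmas A.2 and A.3 give

$$
\|\mathbb E_oZ_{\alpha\beta}\|_4\le\rho^{4H}\Big(k_o^2+\frac4n\sum_{v=1}^Lh_o(v)^2k_v^2\Big).
$$

By the Markov property, $h_o(v)k_v$ is the expected cost that the walk from $o$ pays after visiting $v$, counted as zero if it misses $v$. Hence $h_o(v)k_v\le k_o$. The walk visits at most $H$ hidden vertices, so also $\sum_{v=1}^Lh_o(v)k_v\le Hk_o$. The last sum in the display is therefore at most $Hk_o^2$, which proves (14).

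As functions of the output weights, $f$ is linear and $Z_{\alpha\beta}$ is an even polynomial of degree at most four. By symmetry and (6),

$$
\mathbb E_o[fZ_{\alpha\beta}]=0,\qquad
\mathbb E_o[f^2Z_{\alpha\beta}]\le C_0^2\,\mathbb E_o[f^2]\,\mathbb E_o[Z_{\alpha\beta}].
$$

Also $\|\mathbb E_of^2\|_4\le\rho^H/n$, by convexity, (7) and Lemma A.2. Apply convexity of the square to (13), followed by the Minkowski and Hölder inequalities. We obtain

$$
\|\mathsf S_\ell\|_2\le\frac{\eta^2}{4}\,\rho^{4H}\Big(1+\frac{4H}n\Big)\Big(1+\frac{C_0^2\rho^H}{n}\Big)\Phi_\ell\le e^{CH/n}\,\frac{\eta^2}4\Phi_\ell .
$$

This is the upper bound in both theorems.

### A.4 The Lower Bounds

In the fully connected case, $B_\ell=\frac{\eta^2}4\mathbb EZ_{\ell o}$. For hidden $\ell$, Lemma A.3 and (9) give $\mathbb EZ_{\ell o}\ge\Phi_\ell$. At the output, (7) gives $\mathbb EZ_{oo}\ge\mathbb E\kappa_o^2\ge k_o^2$. This completes the proof of Theorem 1.

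For Theorem 3, use a single constant image with $\frac2n\|\sigma(x_a)\|^2=1$ as both batch and probe. Take the label uniform on $\{\pm1\}$.

With circular padding, all pixels agree at every vertex for all values of the weights. The network then equals (2) with $W^{(u,v)}=\sum_jW_j^{(u,v)}$, which has the variance of §3.1. Each summand receives the same gradient, so the sum is trained with multiplier $q_{uv}\lambda_{uv}$. Theorem 1 gives $B_\ell\ge\eta^2\Phi_\ell/4$.

With zero padding we may assume $\epsilon<1$, and we choose a non-boundary probe pixel. Then $\sqrt{B_\ell}$ is the $L^2$ norm of the average over $a'$ of $\frac{\eta n}2\langle\tau_{\alpha,1},\tau_\beta\rangle$.

For non-boundary $a'$, these terms all equal the corresponding variable of the circular network, whose norm is at least $\frac\eta2\sqrt{\Phi_\ell}$. By (14), each remaining term has norm at most $e^{CH/n}\frac\eta2\sqrt{\Phi_\ell}$. The triangle inequality completes the proof of Theorem 3. ∎

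## Appendix B. The Exact Formula (Theorem 2)

**Gram matrices.** Let $\xi,\xi'$ be standard Gaussian vectors in parameter space, independent of each other and of the weights. Define

$$
X_{v,i}=\big(z_i^{(v)},\langle\tau_{v,i},\xi\rangle,\langle\tau_{v,i},\xi'\rangle\big),\qquad
G_v=\frac2n\sum_iD_{v,i}X_{v,i}X_{v,i}^\top,\qquad
\hat G_v=\frac1n\sum_iX_{v,i}X_{v,i}^\top.
$$

Label the three coordinates $0,1,2$. Then $G_0=\operatorname{diag}(1,0,0)$.

Now let $\mathbb E_v$ also condition on the coordinates of $\xi,\xi'$ that belong to earlier weights. By the chain rule, the rows at a hidden vertex are conditionally i.i.d. $\mathcal N(0,\Sigma_v)$, where

$$
\Sigma_v=\sum_{u\to v}p_{uv}\,\mathcal E_{\lambda_{uv}/p_{uv}}(G_u),\qquad
\mathcal E_c(G)=G+c\,G^{00}\operatorname{diag}(0,1,1). \tag{15}
$$

The output row is conditionally $\mathcal N(0,\Sigma_o/n)$. The maps $\mathcal E_c$ are linear and satisfy $\mathcal E_c\mathcal E_{c'}=\mathcal E_{c+c'}$.

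For hidden $\ell$, we have $Z_{\ell o}=n^2\,\mathbb E_{\xi,\xi'}[\hat G_\ell^{12}X_o^1X_o^2]$. Similarly, $Z_{oo}=n^2\,\mathbb E_{\xi,\xi'}[(X_o^1X_o^2)^2]$. Therefore

$$
B_\ell=\frac{\eta^2n}{4}\,\mathbb E\big[\hat G_\ell^{12}\Sigma_o^{12}\big],\qquad
B_o=\frac{\eta^2}{4}\,\mathbb E\big[\Sigma_o^{11}\Sigma_o^{22}+2(\Sigma_o^{12})^2\big]. \tag{16}
$$

Let $\mathrm{Sym}$ average a 4-tensor over all permutations of its indices. Wick's formula reads $\mathbb E_vX_{v,i}^{\otimes4}=3\,\mathrm{Sym}(\Sigma_v\otimes\Sigma_v)$. Also, $\Sigma_v^{00}=0$ implies $\Sigma_v=0$. Sign symmetry then gives $\mathbb E_vG_v=\mathbb E_v\hat G_v=\Sigma_v$ and

$$
\begin{aligned}
\mathbb E_v[G_v\otimes G_v]&=\big[(1-\tfrac1n)I+\tfrac6n\mathrm{Sym}\big](\Sigma_v\otimes\Sigma_v),\\
\mathbb E_v[\hat G_v\otimes G_v]&=\big[(1-\tfrac1n)I+\tfrac3n\mathrm{Sym}\big](\Sigma_v\otimes\Sigma_v).
\end{aligned} \tag{17}
$$

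**Unrolling.** Start from $\mathbb E[\hat G_\ell\otimes\Sigma_o]$, or from $\mathbb E[\Sigma_o\otimes\Sigma_o]$ if $\ell=o$. Expand $\Sigma_o$ by (15).

When the two factors are at different vertices, apply $\mathbb E_v$ at the larger vertex and use (15). This advances one backward walk by one step. When they are at the same hidden vertex, apply (17) and advance both walks. The expectation becomes

$$
\mathbb E_{\text{walks}}\Big[(\mathcal E_{\Lambda_0}\otimes\mathcal E_{\Lambda_0'})\,\mathcal W_1\,(\mathcal E_{\Lambda_1}\otimes\mathcal E_{\Lambda_1'})\cdots\mathcal W_N\,(\mathcal E_{\Lambda_N}\otimes\mathcal E_{\Lambda_N'})\,(G_0\otimes G_0)\Big], \tag{18}
$$

where $\mathcal W_j$ is the operator from (17) used at $c_j$.

**Counting words.** Identify basis tensors with four-letter words over $\{0,1,2\}$. Read (18) from right to left, starting from the word $0000$.

- The operator $\mathcal W_j/r_j$ keeps the word with probability $(1-1/n)/r_j$, and otherwise shuffles it uniformly.
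- In segment $j$, a left half $00$ may be replaced by $11$ or by $22$, each with weight $\Lambda_j$. The same holds for the right half, with weight $\Lambda_j'$. Leaving a half unchanged has weight one.

By (16), only words with two $1$s and two $2$s matter. They arise from exactly two replacements, one with each letter, in segments $i\le j$. Just after the second replacement the word is $1122$ or $2211$.

For hidden $\ell$ the target word is $1212$, so $i=0$ contributes nothing. In all contributing terms, each operator between the two replacements therefore keeps the word with probability $\gamma$.

Factor out $r_1\cdots r_N$. If $i=j$, the total weight is $2\Lambda_j\Lambda_j'$.

If $i<j$, put $\delta=(1-\gamma^{j-i})/6$. On reaching segment $i$, the two remaining zeros fill the half opposite to the first replacement with probability $\gamma^{j-i}+\delta$. They fill the same half with probability $\delta$. The total weight is

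$$
2(\gamma^{j-i}+\delta)(\Lambda_i\Lambda_j'+\Lambda_i'\Lambda_j)+2\delta(\Lambda_i\Lambda_j+\Lambda_i'\Lambda_j').
$$

On the event $N\ge j$, exchanging the two walks below $c_j$ preserves their joint law and their meeting set. It also exchanges the two sums of products in this display. Under the expectation, the weight may therefore be replaced by

$$
2\cdot\frac{1+2\gamma^{j-i}}{3}\,(\Lambda_i\Lambda_j'+\Lambda_i'\Lambda_j).
$$

For hidden $\ell$, the remaining operators $\mathcal W_i/r_i,\dots,\mathcal W_1/r_1$ produce $1212$ with probability $(1-\pi_i)/6$. For $\ell=o$, the expectation in (16) is half the total weight of the six words with two $1$s and two $2$s, and shuffling preserves that total. Summing over $i\le j$ proves both identities.

**Order of magnitude.** We have

$$
\tfrac13\le\frac{1+2\gamma^{|i-j|}}3\le1,\qquad
\tfrac12\Big(1+\frac5n\Big)^N\le r_1\cdots r_N\le\Big(1+\frac5n\Big)^N.
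$$

Each shuffling probability is $6/(n+5)$ or $3/(n+2)$, and so lies in $[1/n,6/n]$. Hence

$$
(1-e^{-1})\min(j,n)\le n(1-\pi_j)\le6\min(j,n).
$$

Finally, $\sum_{i,j\ge1}\Lambda_i\Lambda_j'\min(i,j,n)=\sum_{j=1}^{\min(N,n)}\Gamma_j\Gamma'_j$. ∎

## Appendix C. Identity Skips and Other Activations (Theorem 4)

Keep $X_{v,i}=(z_i,s_i,t_i)$ and $\hat G_v$ from Appendix B. Let $G_v$ be $2/n$ times the sum of the outer squares of the vectors $(\sigma(z_i),\sigma'(z_i)s_i,\sigma'(z_i)t_i)$. In the definition of $M_v$, replace $D_{v,i}$ by $\sigma'(z_i)^2$.

The weighted edges entering a hidden vertex $w$ contribute conditionally i.i.d. $\mathcal N(0,\Sigma_w)$ rows, with $\Sigma_w$ given by (15). Formula (16) remains valid. Constants in this appendix may depend on the architecture.

**Step 1: moment bounds.** The operator norms of the hidden weight matrices have all moments bounded uniformly in $n$ (Vershynin, 2018, Theorem 4.4.5). Let $T_v$ be the matrix with rows $\tau_{v,i}$. By induction and the Lipschitz property, $G_v^{00}$ and $\|T_v\|_{\rm op}$ are bounded by polynomials in these norms.

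For $M=M_v$ or $M=\hat M_v$, the rank is at most $n$ and the operator norm is $O(\|T_v\|_{\rm op}^2/n)$. So $\operatorname{tr}M$ and $\sqrt n\|M\|_F$ have all moments bounded.

Now $G_v^{11}=\xi^\top M_v\xi$ and $G_v^{12}=\xi^\top M_v\xi'$, and the other entries needed have the same form. It follows that the diagonal entries of $G_v$, as well as $\sqrt n\,G_v^{12}$ and $\sqrt n\,\hat G_v^{12}$, have all moments bounded. So does $\mathbb E_oZ_{\ell o}$. The estimate on $\mathbb E_o[f^2Z_{\ell o}]$ in §A.3 then gives $A_\ell=O(1/n)$. It remains to find the limit of $B_\ell$.

**Step 2: a coupling.** The hidden rows have the same joint law as

$$
X_{v,i}=\sum_wJ_{vw}R_w\,\omega_{w,i}.
$$

Here $w$ ranges over the hidden vertices that receive a weighted edge. The vectors $\omega_{w,i}=(\omega^0_{w,i},\omega^1_{w,i},\omega^2_{w,i})$ are i.i.d. $\mathcal N(0,I_3)$, and $R_w$ is a lower-triangular Cholesky factor of $\Sigma_w$. In this representation, all pre-activations depend only on the variables $\omega^0$. Set

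$$
(\zeta_{v,i},\bar s_{v,i},\bar t_{v,i})=\sum_wJ_{vw}\Big(\sqrt{\bar m_w}\,\omega^0_{w,i},\ \sqrt{\bar k_w}\,\omega_{w,i}^1,\ \sqrt{\bar k_w}\,\omega_{w,i}^2\Big),
$$

$$
\nu_v=\frac2{\sqrt n}\sum_i\sigma'(\zeta_{v,i})^2\,\bar s_{v,i}\bar t_{v,i},\qquad
\hat\nu_v=\frac1{\sqrt n}\sum_i\bar s_{v,i}\bar t_{v,i}.
$$

Independence over $i$ and over the three coordinates gives

$$
\mathbb E\,\nu_u\nu_v=\chi_{uv}K_{uv}^2,\qquad\mathbb E\,\hat\nu_\ell\nu_v=\chi_vK_{\ell v}^2. \tag{19}
$$

Put $\Xi_v=\sum_wJ_{vw}^2\Sigma_w^{12}$ for hidden $v$, and $\Xi_o=\Sigma_o^{12}$. By (15), $\Xi_v=\sum_{1\le u<v}\tilde p_{uv}G_u^{12}$.

**Step 3: linearization.** We prove the following by induction on the hidden vertex $v$. The matrix $G_v$ converges in probability to $\operatorname{diag}(m_v,\chi_vK_{vv},\chi_vK_{vv})$. Its off-diagonal entries are $O_P(n^{-1/2})$, and

$$
\sqrt n\,G_v^{12}=\chi_v\sqrt n\,\Xi_v+\nu_v+o_P(1),\qquad
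\sqrt n\,\hat G_v^{12}=\sqrt n\,\Xi_v+\hat\nu_v+o_P(1). \tag{20}
$$

Assume this for the vertices before $v$. By (15), for each $w\le v$ in the coupling, $\Sigma_w$ converges to the positive definite matrix $\operatorname{diag}(\bar m_w,\bar k_w,\bar k_w)$, with off-diagonal entries $O_P(n^{-1/2})$. The Cholesky formulas show that $R_w$ converges to its square root, also with off-diagonal entries $O_P(n^{-1/2})$. Moreover,

$$
R_w^{11}R_w^{21}=\Sigma_w^{12}-R_w^{10}R_w^{20}=\Sigma_w^{12}+O_P(1/n).
$$

Consequently $X_{v,i}-(\zeta_{v,i},\bar s_{v,i},\bar t_{v,i})$ tends to zero in probability, and so does its mean square over $i$. The variable $\zeta_{v,i}$ has a density, and $\sigma'$ is bounded and almost everywhere continuous. Hence

$$
\mathbb E\big[(\sigma'(z_i)^2-\sigma'(\zeta_{v,i})^2)^2\big]\to0, \tag{21}
$$

where the left side does not depend on $i$. The law of large numbers now gives the diagonal entries of $G_v$.

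The entries $G_v^{01}$ and $G_v^{02}$ are combinations of the averages $\frac2n\sum_i\sigma(z_i)\sigma'(z_i)\omega_{w,i}^c$. For $c\ge1$, the average is $O_P(n^{-1/2})$ by conditioning on $\omega^0$. For $c=0$, it is $O_P(1)$ and its coefficient is $O_P(n^{-1/2})$.

For the last entry, expand

$$
G_v^{12}=\sum_{w,w'}\sum_{c=0}^1\sum_{d=0}^2J_{vw}J_{vw'}R_w^{1c}R_{w'}^{2d}\cdot\frac2n\sum_i\sigma'(z_i)^2\,\omega_{w,i}^c\,\omega_{w',i}^d .
$$

Every average here is $O_P(1)$. By conditioning on $\omega^0$, it is $O_P(n^{-1/2})$ unless $c=d=0$ or $(w,c)=(w',d)$. Counting the off-diagonal factors of $R$, we see that all terms are $O_P(1/n)$ except for two groups.

- For $c=d=1$ and $w=w'$, the average tends to $\chi_v$. These terms sum to $\chi_v\Xi_v+o_P(n^{-1/2})$.
- For $(c,d)=(1,2)$, replacing $z_i$ by $\zeta_{v,i}$ changes the average by $o(n^{-1/2})$ in $L^2$. This follows from (21) by conditioning on $\omega^0$. These terms sum to $n^{-1/2}\nu_v+o_P(n^{-1/2})$.

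This proves the first relation in (20). Replacing $2\sigma'(\cdot)^2$ by $1$ proves the second, and the induction is complete.

**Step 4: conclusion.** Solving (20) with the recursion for $\tilde h$ gives

$$
\sqrt n\,\hat G_\ell^{12}=\hat\nu_\ell+\sum_{u=1}^{\ell-1}\tilde h_\ell(u)\nu_u+o_P(1),\qquad
\sqrt n\,\Sigma_o^{12}=\sum_{v=1}^L\tilde h_o(v)\nu_v+o_P(1).
$$

The left sides are bounded in $L^4$ by Step 1. So are $\nu_v$ and $\hat\nu_\ell$, which are normalized sums of centered i.i.d. variables with all moments finite. The errors therefore tend to zero in $L^2$. Substituting into (16) and using (19) gives the limit of $B_\ell$.

Finally, $\Sigma_o^{11}$ and $\Sigma_o^{22}$ tend to $\bar k_o$, and $\Sigma_o^{12}$ tends to $0$. By Step 1 these limits hold in $L^2$. So (16) gives $B_o\to\eta^2\bar k_o^2/4$. ∎
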